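# Learning Coefficients of Mixture Models as the Number of Components Grows

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of Bayesian inference in a singular model is governed by its learning coefficient (real log canonical threshold). For mixtures with $H$ components, the known values depend on a special form of the kernel or on linear independence of its derivatives. Kurumadani (2024b), for example, uses such independence at non-singular points to obtain an upper bound that is affine in $H$.

This paper determines the linear growth rate of the learning coefficient $\lambda_H$ for general analytic kernels, every realizable true distribution and every symmetric Dirichlet$(\alpha)$ prior. No identifiability is assumed. The limit of $\lambda_H/H$ is obtained by minimizing a Rényi divergence of order $\alpha/(1+\alpha)$ over mixing distributions that nearly reproduce the truth. Under a finiteness condition, which always holds on a finite sample space, this is a convex problem, $\lambda_H$ is concave beyond an explicit $H$, and $\lambda_H$ is exactly affine for all large $H$. The derivative of the slope in $\alpha$ then gives the posterior order of all but boundedly many weights. We also give conditions under which the value at non-singular points is the learning coefficient itself.

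## 1 Introduction

This paper starts from the mixture example of Kurumadani (2024b). We ask what remains of it when linear independence is dropped and all realizable parameters, singular or not, are taken into account.

### 1.1 Symbols and Assumptions

Let $\Theta\subset\mathbb R^d$ be compact, convex and semianalytic, with non-empty interior. Let $\tilde p(x|\theta)$, $\theta\in\Theta$, be a non-constant family of densities, called the kernel. The model is
$$p(x|w,\theta)=\sum_{i=1}^H w_i\,\tilde p(x|\theta_i).$$
Under the prior $\Pi_H$, the weights are Dirichlet$(\alpha,\dots,\alpha)$ with $\alpha>0$. Independently, the $\theta_i$ are i.i.d. with a density $\varphi$ bounded between positive constants. The true distribution $q$ is a finite mixture, $H_0$ is the least number of components that realizes it, and $H\ge H_0$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$, and put
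$$a(\theta)=\frac{\tilde p(\cdot|\theta)}{q},\qquad a_G=\int a\,dG,\qquad \Phi=\sum_i w_ia(\theta_i)-1 .$$
The number $\varepsilon>0$ is always small. Constants in $\lesssim$ and $\asymp$ may depend on the model, $H$ and $\alpha$, but not on $\varepsilon$ or on the parameter. The following assumption is in force throughout.

**Assumption 1.** Each $\tilde p(\cdot|\theta)$ is absolutely continuous with respect to $q$, and $a$ extends to an $L^4(q)$-valued analytic function near $\Theta$. If the sample space is infinite, then also $\sup_\Theta\|1/a(\theta)\|<\infty$.

**Lemma 1.1.** There are finitely many bounded functions $f_j$ with $\|\Phi\|_{L^4}\lesssim\max_j|\langle f_j,\Phi\rangle|$. The Kullback–Leibler divergence $K=\mathbb E_q\log(q/p)$ satisfies $K\asymp\|\Phi\|^2$ wherever either side is small.

*Proof.* By compactness we may work near one parameter. The ideal generated by the germs $\langle f,\Phi\rangle$ with $f$ bounded has finitely many generators $\langle f_j,\Phi\rangle$. If the first claim failed, curve selection would give an analytic arc along which $\Phi\not\equiv0$ and $\sum_j\langle f_j,\Phi\rangle^4=o(\|\Phi\|_{L^4}^4)$. On this arc $\Phi=t^m(b+O(t))$ with $b\ne0$. Then $\langle\operatorname{sign}b,\Phi\rangle$ has order $m$, so some generator has order at most $m$, a contradiction.

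Next,
$$\tfrac12\|\Phi\|_{L^1}^2\le K\le \mathbb E_q\frac{\Phi^2}{1+\Phi}\le\|\Phi\|_{L^4}^2\,\|(1+\Phi)^{-1}\| .$$
On an infinite sample space the last factor is bounded by convexity and Assumption 1. On a finite one it is bounded when $\Phi$ is small. ∎

Resolution of singularities, applied to $\|\Phi\|^2$, the weights and the functions defining $\Theta$, gives
$$V_H(\varepsilon):=\Pi_H(\|\Phi\|\le\varepsilon)\asymp\varepsilon^{2\lambda_H}|\log\varepsilon|^{m_H-1}.\tag{1.1}$$
By Lemma 1.1, $\lambda_H$ is the *learning coefficient* and $m_H$ is its *multiplicity* (Watanabe, 2009, Theorem 7.1).

### 1.2 Known Results for Mixture Models

Extending Kurumadani (2024a), Kurumadani (2024b) considers a non-singular point of the set of realizable parameters. Under a linear independence condition, the threshold at that point is
$$\frac{d_1-r+rm}{2m}.\tag{1.2}$$
Here $d_1$ is the codimension of that set, $r$ is the rank of the Fisher information, and $m$ is an order of vanishing. For mixtures of $\mathrm{Bin}(M,\theta)$ with $H_0\le M/2$, this gives $\lambda_H\le(3H_0+H-2)/4$. That paper observes that the same expression is exact for Poisson mixtures (Sato and Watanabe, 2019).

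General upper bounds are due to Yamazaki and Watanabe (2003), and such bounds are used for model selection by Drton and Plummer (2017). Exact values for particular kernels appear in Yamazaki and Watanabe (2004), Aoyagi (2010), and Watanabe and Watanabe (2022).

Under an independence condition on second derivatives, Rousseau and Mengersen (2011) show that redundant components are emptied when $\alpha<d/2$ and are not when $\alpha>d/2$. Such conditions fail for important kernels (Ho and Nguyen, 2016).

For neural networks, Kurumadani (2026) and Watanabe (2026) give upper bounds at singular points. The latter remarks that the dependence of $\lambda$ on the size of a model is unknown in general. In algebraic geometry, Glazer and Hendel (2019) show that sums of many copies of a map have mild singularities, so that complex thresholds saturate. The linear growth studied here is a phenomenon of the real numbers.

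### 1.3 An Example Where Neither Merging Nor Emptying Gives the Growth Rate

Let $\theta=(b_1,\dots,b_d)\in[-1,1]^d$ and
$$f(\theta)=(b_1^2,\ b_2^2-b_1,\ \dots,\ b_d^2-b_{d-1},\ b_d).$$
On $d+2$ outcomes, let $\tilde p(j|\theta)=1/(d+2)+\delta f_j(\theta)$ for $j\le d+1$, where $\delta$ is small and the last outcome takes the remaining mass. Let $q=\tilde p(\cdot|0)$. This kernel is regular.

Put $\gamma_j=2^{1-j}$. If $\|a_G-1\|\le\varepsilon$, the Cauchy–Schwarz inequality gives, successively in $j$,
$$\int b_j^2\,dG\lesssim\varepsilon^{\gamma_j}.\tag{1.3}$$
At a realizable parameter with positive weights, all components are merged at $0$. Such a point is non-singular, and by (1.3) its threshold is at least $(1-2^{-d})H/2$. Emptying a component, so that its weight is $O(\varepsilon)$, adds $\alpha/2$ instead.

For $d=3$ and $\alpha=1$, these two rates are $7/16$ and $1/2$. The true rate is $3/8$, as we now compute.

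### 1.4 Technique of Optimizing over Mixing Distributions

Put $\beta=\alpha/(1+\alpha)$. Let $G$ be a probability measure on $\Theta$ with absolutely continuous part $g\varphi\,d\theta$. Its Rényi divergence of order $\beta$ from the prior is
$$\mathcal R(G)=-(1+\alpha)\log\int g^\beta\varphi\,d\theta .$$
This is convex in $G$. Define
$$R(\varepsilon)=\inf\{\mathcal R(G):\|a_G-1\|\le\varepsilon\}.$$
Main Theorem 2 states that $2\lambda_H/H$ tends to $\lim_{\varepsilon\to0}R(\varepsilon)/\log(1/\varepsilon)$.

Any admissible $G$ bounds $R$ from above. Bounds from below come from Hölder's inequality: for every positive function $u$,
$$e^{-\mathcal R(G)}\le\Big(\int u\,dG\Big)^{\alpha}\int u^{-\alpha}\varphi\,d\theta.\tag{1.4}$$

In the example, let $F(t)=\alpha t+\frac12\sum_j(\gamma_j-t)_+$ for $0\le t\le1$. Take $u=1+\sum_j\varepsilon^{-\gamma_j}b_j^2$. Using (1.3) and summing over the dyadic levels of $u$, we get $e^{-R(\varepsilon)}\lesssim\varepsilon^{\min F}|\log\varepsilon|$.

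Conversely, spread mass $w=\varepsilon^t/2$ uniformly over the box $|b_j|\le\varepsilon^{(\gamma_j-t)_+/2}$. It contributes some $c_j\le\varepsilon^{\gamma_j}$ to $\int b_j^2\,dG$. Put the remaining mass at the point $z$ defined by $z_d=0$ and $z_{j-1}=z_j^2+c_j/(1-w)$. Then $z_j=O(\varepsilon^{\gamma_j/2})$, $\int f\,dG=O(\varepsilon)$, and $e^{-\mathcal R(G)}\asymp\varepsilon^{F(t)}$. Therefore
$$\lim_{H\to\infty}\frac{2\lambda_H}{H}=\min_{0\le t\le1}\Big\{\alpha t+\frac12\sum_{j=1}^d(2^{1-j}-t)_+\Big\}.\tag{1.5}$$
No blow-up is needed in this calculation.

### 1.5 Why Does a Rényi Divergence Determine the Growth Rate?

Let $\bar w(\theta)$ be the largest mass that an admissible $G$ can put at $\theta$. Every component must satisfy $w_i\le\bar w(\theta_i)$, which has prior probability of order $\int\bar w^\alpha\varphi$. Averaging the extremal measures produces a single $G$ whose density dominates a multiple of $\bar w^{1+\alpha}$. This accounts for the order $\alpha/(1+\alpha)$.

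The main work is to show that this necessary condition is nearly sufficient. The model is linear in the weights, so a bounded number of components can compensate for all the others by adjusting their own weights. Given those few components, the others behave independently. Thus $V_H$ is comparable to a sequence of moments, which gives concavity. Subanalytic geometry then shows that the final slope is reached at a finite $H$.

## 2 Main Theorems

### 2.1 Statements

Define $R_k(\varepsilon)$ like $R(\varepsilon)$, but with $G$ required to be supported on a union of $k$ closed balls of radius $\varepsilon^{1/k}$.

**Main Theorem 1.**

1. The limit $\sigma=\sigma(\alpha)=\lim_H\lambda_H/H$ exists, $\lambda_H\ge\sigma H$ for all $H$, and
$$2\sigma=\lim_{k\to\infty}\liminf_{\varepsilon\to0}\frac{R_k(\varepsilon)}{\log(1/\varepsilon)}=\lim_{k\to\infty}\limsup_{\varepsilon\to0}\frac{R_k(\varepsilon)}{\log(1/\varepsilon)}.$$
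2. If $H>4\lambda_H+2$, then $H>H_0$ and $\lambda_{H+1}-\lambda_H\le\lambda_H-\lambda_{H-1}$. In particular, if $\sigma<1/4$, the increments are eventually non-increasing and tend to $\sigma$. This is always so when $\alpha<1/2$.

**Assumption 2.** There are a subspace $W\subset L^2(q)$ of finite dimension $D$ and a function $\psi\in L^2(q)$ with $\langle\psi,1\rangle=0$ such that
$$\operatorname{dist}(a(\theta),W)\le\langle\psi,a(\theta)\rangle\qquad(\theta\in\Theta).$$

On a finite sample space this holds with $\psi=0$ and $D$ at most the number of outcomes. Section 3.1 gives other cases.

**Main Theorem 2.** Suppose that Assumption 2 holds.

1. There is a finite set $\mathcal P\subset\mathbb Q_{\ge0}^4$ such that, for all $\alpha>0$ and all $H>2D$,
$$2\lambda_H+1=\min_{p\in\mathcal P}\big\{p_1+p_2\alpha+(H-2D)(p_3+p_4\alpha)\big\}.$$
In particular, $\lambda_H$ is non-decreasing and concave for $H>2D$, and $\sigma(\alpha)$ is concave and piecewise linear with finitely many pieces.
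2. For each $\alpha$ and all sufficiently large $H$,
$$\lambda_{H+1}-\lambda_H=\sigma(\alpha)=\lim_{\varepsilon\to0}\frac{R(\varepsilon)}{2\log(1/\varepsilon)}.$$

**Main Theorem 3.** Suppose that Assumption 2 holds and that $\sigma$ is differentiable at $\alpha$. Let $H>2D$ satisfy $\lambda_H-\lambda_{H-1}=\sigma(\alpha)$, and let $\eta>0$. Given $n$ independent observations from $q$, the posterior probability that at least $H-2D$ weights lie in
$$\big[\,n^{-\sigma'(\alpha)-\eta},\ n^{-\sigma'(\alpha)+\eta}\,\big]$$
tends to one in probability.

**Remark 2.1.** The dichotomy of Rousseau and Mengersen corresponds to $\sigma=\frac12\min(\alpha,d/2)$. In the example of Section 1.3, formula (1.5) gives weights $n^{-1/2^j+o(1)}$ when $(j-1)/2<\alpha<j/2$, for $j=1,\dots,d$.

**Remark 2.2.** Without Assumption 2, $\lambda_H$ need not become affine. See Section 4.3.

### 2.2 Integrating Out the Weights

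We drop the constraint $\sum w_i=1$. A *component* is a pair $y=(w,\theta)\in(0,\infty)\times\Theta$. It has the vector $v(y)=wa(\theta)$, and components are measured by
$$d\mu=\alpha w^{\alpha-1}dw\,\varphi(\theta)\,d\theta.$$
A *configuration* is a tuple $\xi=(y_1,\dots,y_H)$, with vectors $v_i$. We write $u\xi$ for the configuration with weights $u_iw_i$. Put
$$E_H(\varepsilon)=\Big\{\xi:\Big\|\sum v_i-1\Big\|\le\varepsilon\Big\},\qquad E_H^C(\varepsilon)=\{\xi:u\xi\in E_H(C\varepsilon)\text{ for some }u\in[1/C,C]^H\}.$$

Let $t=\sum w_i$, and form $\Phi$ from the normalized weights. Then $\mu^H$ is a constant multiple of $t^{H\alpha-1}dt\otimes\Pi_H$, and
$$\Big\|\sum v_i-1\Big\|^2=(t-1)^2+t^2\|\Phi\|^2.\tag{2.1}$$
Hence, with $e_H=2\lambda_H+1$,
$$U_H(\varepsilon):=\mu^H(E_H(\varepsilon))\asymp\varepsilon^{e_H}|\log\varepsilon|^{m_H-1}.\tag{2.2}$$

To each configuration we attach a determinant, a norm on $L^2(q)$ and a measure:
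$$\Delta(\xi)=\det\big(\delta_{ij}+\varepsilon^{-2}\langle v_i,v_j\rangle\big)^{1/2},\qquad N_\xi(v)^2=\min_{c\in\mathbb R^H}\Big\{|c|^2+\varepsilon^{-2}\Big\|v-\sum c_iv_i\Big\|^2\Big\},$$
$$\rho(\xi)=\mu\{y:N_\xi(v(y))\le1\}=\int N_\xi(a(\theta))^{-\alpha}\varphi\,d\theta .$$
Thus $\rho(\xi)$ measures the components for which $\xi$ can compensate. The determinant $\Delta$ was used by Watanabe (2001) to obtain upper bounds for neural networks. We need three elementary facts.

* **(a)** For fixed $c_1,c_2>0$, the set $\{u:|u|_\infty\le c_1,\ \|\sum u_iv_i\|\le c_2\varepsilon\}$ has volume $\asymp1/\Delta$. Indeed, it lies between two dilates of the ellipsoid $|u|^2+\varepsilon^{-2}\|\sum u_iv_i\|^2\le1$.
* **(b)** Adding a component gives $\Delta(\xi,y)^2=\Delta(\xi)^2\{1+N_\xi(v(y))^2\}$. Indeed, $\Delta^2$ is the Gram determinant of the vectors $(\mathbf e_i,v_i/\varepsilon)$, with $\mathbf e_i$ orthonormal.
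* **(c)** The quantities $\Delta$, $N_\xi$ and $\rho$ change by bounded factors if $\varepsilon$ and the weights are multiplied by factors in $[1/C,C]$, or if each $v_i$ is moved by $O(\varepsilon)$.

**Lemma 2.1.** Let $h\ge0$.

1. For a Borel set $A\subset E_H(\varepsilon)$, put $A^+=\{u\xi:\xi\in A,\ u\in[1/2,2]^H\}\subset E^2_H(\varepsilon)$. Then $\int_A\rho^h\,d\mu^H\lesssim\int_{A^+}\rho^h\Delta^{-1}d\mu^H$.
2. For fixed $C\ge1$, $\int_{E_H^C(\varepsilon)}\rho^h\Delta^{-1}d\mu^H\lesssim\int_{E_H(2C\varepsilon)}\rho^h\,d\mu^H$.

*Proof.* (1) The map $\xi\mapsto u\xi$ multiplies $\mu^H$ by $\prod u_i^\alpha$. By (c), the left side is therefore comparable to $\int\mathbf 1_A(u\xi)\rho(\xi)^h\,d\mu^H$ for each $u\in[1/2,2]^H$. Integrate over $u$. For fixed $\xi$, the set of $u$ with $u\xi\in A$ is empty unless $\xi\in A^+$. Any two of its points differ by an element of the set in (a) with $c_1=c_2=2$, so its volume is $\lesssim1/\Delta$.

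(2) Average the right side in the same way over $u\in[1/(2C),2C]^H$. Suppose that $u^0$ witnesses $\xi\in E_H^C(\varepsilon)$. Then $u\xi\in E_H(2C\varepsilon)$ whenever $u-u^0$ lies in the set in (a) with $c_1=1/(2C)$ and $c_2=C$. ∎

Call a configuration *$(D,T)$-flat* if all its vectors lie within $T\varepsilon$ of one subspace of dimension at most $D$.

**Lemma 2.2.** Let $\xi\in E_H^2(\varepsilon)$ be $(D,T)$-flat, and let $2D\le k\le H$. There is a set $I$ of $k$ indices such that $\xi_I\in E_k^C(\varepsilon)$ and $N_{\xi_I}(v_j)\le C$ for all $j$. The constant $C$ depends only on $H$ and $T$.

*Proof.* Let $u$ witness $\xi\in E_H^2(\varepsilon)$, and let $v_i'$ be the projection of $u_iv_i$ onto the subspace. Consider the $v_i'$ together with $\varepsilon$ times an orthonormal basis of the subspace. From these vectors choose a basis of largest absolute determinant, and let $B$ index the $v_i'$ chosen. By Cramer's rule,
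$$v_j'=\sum_{i\in B}c_{ij}v_i'+O(\varepsilon),\qquad|c_{ij}|\le1.$$
This bounds $N_{\xi_I}(v_j)$ whenever $I\supset B$.

Next minimize $\sum_{j\notin B}t_j$ subject to $t_j\ge0$ and $\sum_{j\notin B}t_jv_j'=\sum_{j\notin B}v_j'$. A basic optimal solution has at most $D$ non-zero entries, and their sum is at most $H$. Let $I$ be any set of $k$ indices containing $B$ and the support of $t$.

Put $\delta=1/(2H)$. Give each $j\in I\setminus B$ the coefficient $t_j+\delta$, and each $i\in B$ the coefficient $1-\delta\sum_{j\in I\setminus B}c_{ij}$. All coefficients lie in $[\delta,H+1]$. The resulting combination of the $v_i'$ equals $\sum_{i=1}^H v_i'+O(\varepsilon)=1+O(\varepsilon)$. ∎

Define
$$J_{k,h}(\varepsilon)=\int_{E_k(\varepsilon)}\rho^h\,d\mu^k .$$

**Lemma 2.3.**

1. If $k+h\ge H_0$, then $J_{k,h}(\varepsilon)\lesssim U_{k+h}(\varepsilon)$.
2. If $2D\le k\le H$, the $(D,T)$-flat configurations in $E_H(\varepsilon)$ have measure $\lesssim J_{k,H-k}(C\varepsilon)$, with constants depending on $T$.

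*Proof.* (1) Let $\xi\in E_k^2(\varepsilon)$, and add $h$ components satisfying $N_\xi(v_j)\le1$. Each has the form $v_j=\sum_ic_{ij}v_i+O(\varepsilon)$ with $|c_{ij}|\le1$. Give each new component the coefficient $1/(4h)$, and subtract $\sum_jc_{ij}/(4h)$ from the $i$th old coefficient. This shows that the enlarged configuration lies in $E^C_{k+h}(\varepsilon)$. By (b), its determinant is at most $2^{h/2}\Delta(\xi)$. Lemma 2.1 and (2.2) now give
$$J_{k,h}(\varepsilon)\lesssim\int_{E_k^2(\varepsilon)}\frac{\rho^h}{\Delta}\,d\mu^k\lesssim\int_{E^C_{k+h}(\varepsilon)}\frac{d\mu^{k+h}}{\Delta}\lesssim U_{k+h}(\varepsilon).$$

(2) Apply Lemma 2.1(1) with $h=0$. The rescaled configurations are $(D,2T)$-flat, so Lemma 2.2 applies to them. For each of the finitely many sets $I$, we have $\Delta(\xi)\ge\Delta(\xi_I)$. Each component outside $I$ ranges over a set of measure $C^\alpha\rho(\xi_I)$. The measure in question is therefore $\lesssim\int_{E_k^C(\varepsilon)}\rho^{H-k}\Delta^{-1}d\mu^k$. Now apply Lemma 2.1(2) and (c). ∎

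### 2.3 Proof of Main Theorem 1

For a closed set $\Omega\subset\Theta$, let $\mathcal G$ be the set of probability measures on $\Omega$ with $\|a_G-1\|\le\varepsilon$. If $\mathcal G\ne\emptyset$, put
$$\bar w(\theta)=\max_{G\in\mathcal G}G(\{\theta\}),\qquad\Psi_\alpha=\int\bar w^\alpha\varphi\,d\theta .$$
The function $\bar w$ is a version of the maximal mass function of the moment problem (Karlin and Studden, 1966).

**Lemma 2.4.** Some $G\in\mathcal G$ satisfies $e^{-\mathcal R(G)}\ge\Psi_\alpha$. Consequently, for $k\ge H\ge2$,
$$V_H(\varepsilon)\lesssim e^{-(H-1)R(\varepsilon)},\qquad V_H(\varepsilon)\lesssim\varepsilon^{-Hd/k}e^{-(H-1)R_k(\varepsilon)}.$$

*Proof.* For the first claim we may assume $\Psi_\alpha>0$. The set $\mathcal G$ is convex and weakly compact, and $(\theta,G)\mapsto G(\{\theta\})$ is upper semicontinuous. Such a function on a product of compact metric spaces has a Borel maximizer $\theta\mapsto G_\theta$ (Bertsekas and Shreve, 1978, Proposition 7.33). The average
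$$G=\Psi_\alpha^{-1}\int G_\theta\,\bar w(\theta)^\alpha\varphi(\theta)\,d\theta$$
belongs to $\mathcal G$ and has $g\ge\bar w^{1+\alpha}/\Psi_\alpha$. Hence $\int g^\beta\varphi\ge\Psi_\alpha^{1-\beta}$, which is the claim.

Now suppose that $\|\Phi\|\le\varepsilon$ and that all $\theta_i\in\Omega$. Then $w_i\le\bar w(\theta_i)$ for every $i$. Some weight is at least $1/H$, and on that event the other weights have joint density $\lesssim\prod w_i^{\alpha-1}$. So these parameters have prior probability $\lesssim\Psi_\alpha^{H-1}$.

Taking $\Omega=\Theta$ gives the first bound. For the second, cover $\Theta$ by $O(\varepsilon^{-d/k})$ balls of radius $\varepsilon^{1/k}$ and sum over all unions of $H$ of them. ∎

**Lemma 2.5.** Fix $D$ and $T$, and put $k=D^2+D+1$. Suppose that $\|a_G-1\|\le\varepsilon$ and $\int\operatorname{dist}(a,W)\,dG\le T\varepsilon$ for some subspace $W$ of dimension at most $D$. Then, for $H\ge k$ and uniformly in $G$ and $W$,
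$$U_H(\varepsilon)\gtrsim\varepsilon^{k(d+1+\alpha)}e^{-(H-k)\mathcal R(G)}.$$

*Proof.* Let $\hat a$ be the projection of $a$ onto $W$. Consider the convex body
$$\mathcal Z=\Big\{\int f\hat a\,dG+x:\ |f|\le1,\ x\in W,\ \|x\|\le\varepsilon\Big\}\subset W.$$
Choose in $\mathcal Z$ a basis $z_j=\int f_j\hat a\,dG+x_j$ of largest absolute determinant, and let $\ell_j$ be the dual basis. By Cramer's rule, $|\ell_j|\le1$ on $\mathcal Z$. Taking $f=\operatorname{sign}\ell_j(\hat a)$ gives $\int|\ell_j(\hat a)|\,dG\le1$.

By a theorem of Richter (1957), the integrals of any $k$ integrable functions are reproduced by a positive measure with at most $k$ atoms. Apply it to the coordinates of $\hat a$, the coordinates of each $f_j\hat a$, and $\|a-\hat a\|$. After splitting atoms if necessary, we obtain $\xi\in E_k((1+2T)\varepsilon)$ with
$$z_j=\sum_if_j(\theta_i)v_i+O(\varepsilon).$$
Thus $N_\xi(z_j)\lesssim1$. Since
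$$N_\xi(a)\le\sum_j|\ell_j(\hat a)|\,N_\xi(z_j)+\varepsilon^{-1}\|a-\hat a\|,$$
we get $\int N_\xi(a)\,dG\lesssim1$. Inequality (1.4) with $u=N_\xi(a)$ yields $\rho(\xi)\gtrsim e^{-\mathcal R(G)}$.

Increase each $w_i$ by at most $\varepsilon$, and move each $\theta_i$ by at most $\varepsilon$ within $\Theta$. The resulting configurations lie in $E_k(C\varepsilon)$ and have measure $\gtrsim\varepsilon^{k(d+1+\alpha)}$. By (c), the bound on $\rho$ holds for all of them. Lemma 2.3(1) finishes the proof. ∎

**Proof of Main Theorem 1.** (1) Under $\Pi_{H+H'}$, the first $H$ and the last $H'$ components, each renormalized, are independent with laws $\Pi_H$ and $\Pi_{H'}$. By convexity of the norm, $V_{H+H'}\ge V_HV_{H'}$. So $\lambda_H$ is subadditive, and $\lambda_H/H$ tends to its infimum.

Let $\underline\kappa_k\le\bar\kappa_k$ be the inner lower and upper limits in the statement. They are non-increasing in $k$. Lemma 2.4 gives $2\lambda_H\ge(H-1)\bar\kappa_k-Hd/k$. Letting $k\to\infty$ and then $H\to\infty$, we get $2\sigma\ge\lim\bar\kappa_k$.

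On $k$ balls of radius $\varepsilon^{1/k}$, Taylor's theorem puts $a$ within $O(\varepsilon)$ of a subspace whose dimension is bounded in terms of $k$ and $d$. Lemma 2.5 therefore gives $2\lambda_H\le H\underline\kappa_k+C_k$ for large $H$, with $C_k$ independent of $H$. Hence $2\sigma\le\underline\kappa_k$ for every $k$.

(2) Put $D=\lfloor e_H\rfloor$, so that $2D\le H-1$. Let $s_1\ge s_2\ge\cdots$ be the singular values of the map $u\mapsto\sum u_iv_i$. For $T\ge1$, let
$$A_T=E_H(\varepsilon)\cap\{s_{D+1}>T\varepsilon\}.$$
The remaining configurations in $E_H(\varepsilon)$ are $(D,T)$-flat.

Write $\Delta_\varepsilon^2=\prod_j(1+s_j^2/\varepsilon^2)$ to display the dependence on $\varepsilon$. On $A_T^+$ we have $s_{D+1}>T\varepsilon/2$, and so $\Delta_\varepsilon\ge(T/\sqrt5)^{D+1}\Delta_{T\varepsilon}$. Apply Lemma 2.1(1) at scale $\varepsilon$ and Lemma 2.1(2) at scale $T\varepsilon$. For $T\varepsilon$ small, this gives
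$$\mu^H(A_T)\lesssim T^{-D-1}U_H(4T\varepsilon)\lesssim T^{e_H-D-1}U_H(\varepsilon),$$
with constants independent of $T$.

Since $e_H<D+1$, we can fix $T$ so large that the flat configurations carry half of $U_H(\varepsilon)$. By Lemma 2.3(2),
$$U_H(\varepsilon)\lesssim J_{H-1,1}(C\varepsilon).\tag{2.3}$$
In particular, $E_{H-1}(C\varepsilon)$ is non-empty for all small $\varepsilon$, so $H-1\ge H_0$ by compactness. The Cauchy–Schwarz inequality and Lemma 2.3(1) give
$$J_{H-1,1}^2\le J_{H-1,0}\,J_{H-1,2}\lesssim U_{H-1}U_{H+1}.$$
Hence $2e_H\ge e_{H-1}+e_{H+1}$.

Finally, adding a component of weight at most $\varepsilon$ shows that $e_{H+1}\le e_H+\alpha$. So $\sigma\le\alpha/2$, and the remaining assertions follow. ∎

### 2.4 Proof of Main Theorem 2

"Definable" means globally subanalytic. These sets form an o-minimal structure (van den Dries and Miller, 1996). The next two lemmas are simple relatives of results of Comte, Lion and Rolin (2000) and of Alessandrini (2013).

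**Lemma 2.6.** Let $X_t\subset[0,1]^n$ be a definable family. There is a definable function $f$ such that, for every $\eta\in(0,1)$,
$$f(t)\le\operatorname{vol}X_t\le C_\eta f(t)^{1-\eta}.$$

*Proof.* For $n=1$, the set $X_t$ is a union of boundedly many points and intervals, so its length is definable. For $n>1$, let $L(t,x)$ be the length of the fibre over $x\in[0,1]^{n-1}$. By induction there is a function $f_1(t,s)$ for the family $\{x:L(t,x)\ge s\}$. Put $f(t)=\sup_{0<s\le1}sf_1(t,s)$. Then
$$f(t)\le\operatorname{vol}X_t=\int_0^1\operatorname{vol}\{L\ge s\}\,ds\le C_\eta\int_0^1(f(t)/s)^{1-\eta}\,ds. \qquad∎$$

**Lemma 2.7.** Let $S\subset(0,1]^{1+n}$ be definable, with coordinates $(\varepsilon,x)$ and $\inf_S\varepsilon=0$. There is a finite set $\mathcal P\subset\mathbb Q_{\ge0}^n$ with the following property. For $c\in(0,\infty)^n$ and $e\ge0$, the function $\varepsilon^{-e}\prod x_i^{c_i}$ is bounded on $S$ if and only if $e\le\min_{p\in\mathcal P}p\cdot c$.

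*Proof.* By Hironaka's uniformization theorem, the compact subanalytic set $\bar S$ is the image of a compact analytic manifold under an analytic map (Bierstone and Milman, 1988, Theorem 0.1). Discard the connected components on which $\varepsilon\prod x_i$ vanishes identically. The image still contains $S$, and so it is still $\bar S$.

After resolution of singularities, finitely many charts cover the manifold, and in each of them $\varepsilon\asymp\prod_j|u_j|^{k_j}$ and $x_i\asymp\prod_j|u_j|^{n_{ij}}$. An inequality $\prod x_i^{c_i}\le C\varepsilon^e$ holds on $S$ exactly when it holds on $\bar S$. Such a $C$ therefore exists exactly when $\sum_ic_in_{ij}\ge ek_j$ for every chart and every $j$. Let $\mathcal P$ consist of the vectors $(n_{ij}/k_j)_i$ with $k_j>0$. ∎

**Proof of Main Theorem 2.** (1) Put $k=2D$ and $h=H-k\ge1$. On $E_H(\varepsilon)$, Assumption 2 gives
$$\sum_i\operatorname{dist}(v_i,W)\le\Big\langle\psi,\sum v_i-1\Big\rangle\le\|\psi\|\varepsilon .$$
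Every configuration in $E_H(\varepsilon)$ is therefore flat. Lemma 2.3 and (2.2) yield
$$U_H(\varepsilon)\asymp\int_{E_k(\varepsilon)}\rho^h\,d\mu^k.\tag{2.4}$$

We may assume $\Theta\subset[0,1]^d$. Let $\varepsilon\le1/2$ and $\xi\in E_k(\varepsilon)$. Taking inner products with $1$ shows that $\sum w_i\le3/2$ and $N_\xi(a(\theta))\ge1/2$.

Let $t_0,t_1,\dots,t_k,s$ range over $(0,1]$. Let $f(\varepsilon,\xi,t_0)$ be the function given by Lemma 2.6 for the sets
$$\{\theta\in\Theta:2t_0N_\xi(a(\theta))\le1\}.$$
Let $g(\varepsilon,t,s)$ be the function given by the same lemma for the sets
$$\big\{(u,\theta)\in[1/2,1]^k\times\Theta^k:\ \xi=(2t_iu_i,\theta_i)_{i=1}^k\in E_k(\varepsilon),\ f(\varepsilon,\xi,t_0)\ge s\big\}.$$
Both families are definable, because $\langle a(\theta),a(\theta')\rangle$ is analytic. Neither depends on $\alpha$ or $h$. Put
$$Q=g\cdot(t_1\cdots t_k)^\alpha(s\,t_0^\alpha)^h,\qquad Q^*(\varepsilon)=\sup_{t,s}Q .$$
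Since $\rho\gtrsim t_0^\alpha f$, restricting (2.4) to $w_i\in[t_i,2t_i]$ gives $U_H\gtrsim Q^*$.

For the reverse bound, fix $\eta\in(0,1/2)$, and let the sums and the supremum in the next two displays run over dyadic values of the variables. We have
$$\rho\lesssim\sum_{t_0}t_0^\alpha f^{1-\eta}\lesssim\sup_{t_0}(t_0^\alpha f)^{1-\eta},\qquad\text{so}\qquad\rho^h\lesssim\sum_{t_0,s}(s\,t_0^\alpha)^{h(1-\eta)}\mathbf 1\{f\ge s\}.$$
Splitting the weights in (2.4) dyadically, we obtain
$$U_H\lesssim\sum_{t,s}Q^{1-\eta}\le(Q^*)^{1-2\eta}\sum_{t,s}Q^\eta\lesssim(Q^*)^{1-2\eta}.$$
The last sum is bounded because $g\le1$.

Thus $e_H=\sup\{e:Q^*=O(\varepsilon^e)\}$. Apply Lemma 2.7 to the set of tuples $(\varepsilon,\ g,\ t_1\cdots t_k,\ s,\ t_0)$ with $g>0$, taking $c=(1,\alpha,h,h\alpha)$. This proves (1), and shows that $2\sigma=\min_{\mathcal P}(p_3+p_4\alpha)$.

(2) A minimum of finitely many affine functions of $H$ is eventually affine, and its final slope must be $\sigma$.

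Lemma 2.4 gives $2\sigma\ge\limsup R(\varepsilon)/\log(1/\varepsilon)$. By Assumption 2, every admissible $G$ satisfies $\int\operatorname{dist}(a,W)\,dG\le\|\psi\|\varepsilon$. Lemma 2.5 therefore gives $2\sigma\le\liminf R(\varepsilon)/\log(1/\varepsilon)$. ∎

### 2.5 Proof of Main Theorem 3

Put $k=2D$. Call a weight $w$ *$\eta$-atypical* if $|\log w/\log\varepsilon-2\sigma'(\alpha)|>\eta$.

Form $\bar w$ with $\Omega=\Theta$ and tolerance $4\varepsilon$. By (2.1), every component of a configuration in $E_H^2(\varepsilon)$ satisfies $w\le4\bar w(\theta)$. Let $B$ be the set of components that satisfy this inequality and have an $\eta$-atypical weight.

Choose $t\in(0,\alpha)$ such that $\sigma$ is affine on $[\alpha-t,\alpha+t]$. Lemma 2.4 and Main Theorem 2 give $\Psi_{\alpha\pm t}\le\varepsilon^{2\sigma\pm2t\sigma'-o(1)}$. By Markov's inequality,
$$\mu(B)\lesssim\varepsilon^{t(2\sigma'+\eta)}\Psi_{\alpha-t}+\varepsilon^{-t(2\sigma'-\eta)}\Psi_{\alpha+t}\le\varepsilon^{2\sigma+t\eta-o(1)}.$$

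Let $A\subset E_H(\varepsilon)$ consist of the configurations with more than $k$ weights that are $2\eta$-atypical. For $\xi\in A^+$, at least one component outside the set $I$ of Lemma 2.2 lies in $B$. The proof of Lemma 2.3(2) then gives
$$\mu^H(A)\lesssim\mu(B)\,J_{k,H-k-1}(C\varepsilon)\lesssim\mu(B)\,U_{H-1}(\varepsilon)\le\varepsilon^{e_H+t\eta-o(1)}.$$
The last step uses $e_{H-1}+2\sigma=e_H$.

Take $\varepsilon=n^{-1/2}\log n$. Let $A_n$ be the set of parameters with $\|\Phi\|\le\varepsilon/4$ and more than $k$ weights that are $3\eta$-atypical. By (2.1),
$$\Pi_H(A_n)\le n^{-\lambda_H-t\eta/2+o(1)}.$$

It remains to pass to the posterior. Let $\Lambda_n=\prod_{l=1}^np(X_l|w,\theta)/q(X_l)$, and let $L_n$ be the prior average of $\log\Lambda_n$ over $\{\|\Phi\|\le n^{-1/2}\}$. We have $\mathbb Ee^{L_n}\le1$, and $\mathbb EL_n\ge-C$ by Lemma 1.1. So $L_n=O_P(1)$, and Jensen's inequality gives
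$$\int\Lambda_n\,d\Pi_H\ge V_H(n^{-1/2})e^{L_n}\ge n^{-\lambda_H}e^{-O_P(1)}.$$
Since $\mathbb E\int_{A_n}\Lambda_n\,d\Pi_H\le\Pi_H(A_n)$, the posterior mass of $A_n$ tends to zero.

Finally, apply Hoeffding's inequality to the functions $f_j$ of Lemma 1.1. This gives a test of $q$ against $\|\Phi\|>\varepsilon/4$ with both error probabilities $O(e^{-c\log^2n})$. Together with the last display, it shows that this region also has vanishing posterior mass. As $\eta$ is arbitrary, the theorem follows. ∎

## 3 Verifying the Assumption and Exactness at Non-singular Points

### 3.1 Assumption 2

Suppose that $\langle\psi,1\rangle=0$, and that $\ell(\theta)=\langle\psi,a(\theta)\rangle$ is non-negative with finitely many zeros in $\Theta$. Łojasiewicz's inequality gives $\ell\gtrsim\operatorname{dist}(\cdot,\ell^{-1}(0))^N$ for some $N$. By Taylor's theorem, Assumption 2 holds for a multiple of $\psi$, with $W$ spanned by the derivatives of $a$ of order less than $N$ at the zeros.

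For Poisson and Gaussian location kernels, every polynomial in $\theta$ has the form $\langle\psi,a(\theta)\rangle$. One can then take $\ell=\prod_j|\theta-\theta_{j*}|^2$, where the $\theta_{j*}$ are the true atoms.

### 3.2 Exactness at Non-singular Points

When the zero set of $\ell$ is a connected manifold, the intercept can also be computed. The next theorem allows the mixing distribution to be far from identifiable.

**Theorem 3.1.** Let $O$ be an open neighborhood of $\Theta$ on which $a$ is analytic. Let $Z$ be a connected closed analytic submanifold of $O$ of codimension $c\ge0$, and put $Z^\circ=Z\cap\operatorname{int}\Theta$. Assume the following.

* (i) Some $\psi\in L^2(q)$ with $\langle\psi,1\rangle=0$ satisfies $\langle\psi,a(\theta)\rangle\ge\operatorname{dist}(\theta,Z)^2$ on $\Theta$.
* (ii) We have $a_G=1$ for some distribution $G$ on $Z^\circ$ whose support contains a non-empty open subset of $Z$.

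Let $W_0$ be the span of $a(z)$ for $z\in Z$. Let $W_1$ be the span of $W_0$ and all first partial derivatives of $a$ at points of $Z$. Suppose that their dimensions $D_0$ and $D_1$ are finite. If $\alpha>c/2$, then for all large $H$,
$$\lambda_H=\frac{cH+D_0+D_1-2}{4},\qquad m_H=1 .$$
This value is attained at a non-singular realizable parameter, where it equals (1.2) with $(d_1,r,m)=(cH+D_0-1,\ D_1-1,\ 2)$.

*Proof.* Write $a'$ for the differential of $a$, and $\nu(z)$ for a local analytic orthonormal frame normal to $Z$. Let $\pi$ be the projection of $W_1$ onto the orthogonal complement of $W_0$. Derivatives of $a$ tangent to $Z$ lie in $W_0$. By analytic continuation, $W_0$ and $W_1$ are unchanged if $Z$ is replaced by any non-empty open subset of itself.

*Step 1: a non-singular point.* The vector $1$ is interior, in $W_0$, to the convex cone generated by $a(Z^\circ)$. Otherwise a non-zero separating functional would vanish at $a(z)$ for all $z$ in the support of $G$, and hence on $W_0$.

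Choose finitely many points of $Z^\circ$ at which the values of $a$ span $W_0$, and the values and derivatives span $W_1$. Subtracting from $1$ a small multiple of the sum of these values leaves a vector in the cone. So for all large $H$ there is a realizable parameter $P$ with positive weights whose atoms lie in $Z^\circ$ and include the chosen points.

By (i), the realizable set near $P$ is given by $\theta_i\in Z$ and $\sum w_ia(\theta_i)=1$. It is a manifold of codimension $cH+D_0-1$ in the parameter space. The Fisher information at $P$ has rank $D_1-1$.

Near $P$, write $\theta_i=z_i+\nu(z_i)u_i/w_i$ with $z_i\in Z$ and $u_i\in\mathbb R^c$. Then
$$\sum v_i=\sum w_ia(z_i)+\sum a'(z_i)\nu(z_i)u_i+O(|u|^2).$$
Fix $z$ near its value at $P$. Require $|u|\le\sqrt\varepsilon$, and require the image under $\pi$ of the second sum to have norm at most $\varepsilon$. These $u$ form a set of volume $\gtrsim\varepsilon^{(cH+D_1-D_0)/2}$. For each such $u$, a set of weights of volume $\gtrsim\varepsilon^{D_0}$ brings the $W_0$-component within $O(\varepsilon)$ of $1$. Thus every neighborhood of $P$ contributes $\gtrsim\varepsilon^{(cH+D_0+D_1)/2}$ to $U_H(\varepsilon)$.

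*Step 2: all other points.* We prove the matching global upper bound. By (i), every component of a configuration in $E_H^2(\varepsilon)$ lies in
$$A=\{(w,\theta):w\le C,\ w\operatorname{dist}(\theta,Z)^2\le C\varepsilon\}.$$
The part of $A$ outside a fixed small tube around $Z$ has measure $O(\varepsilon^\alpha)$.

Inside the tube, use finitely many charts and write $w=\omega^2$ and $\theta=z+\sqrt\varepsilon\,\nu(z)u/\omega$. The variables $(\omega,z,u)$ stay in a compact set, and
$$d\mu\lesssim\varepsilon^{c/2}\omega^{2\alpha-c-1}\,d\omega\,dz\,du,\qquad v=\omega^2a(z)+\sqrt\varepsilon\,\omega\,a'(z)\nu(z)u+O(\varepsilon).$$
In particular, $\mu(A)\lesssim\varepsilon^{c/2}$.

Put $\tilde\Delta=\varepsilon^{(D_0+D_1)/2}\Delta$, and consider a block of $D_1$ components in the tube. By (c), we may delete the terms $O(\varepsilon)$. Take the determinant of the resulting vectors in $W_1$, and factor $\sqrt\varepsilon$ out of each coordinate orthogonal to $W_0$. This gives
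$$\tilde\Delta\gtrsim\big|F\big(\sqrt\varepsilon;(\omega_i,z_i,u_i)_i\big)\big|,$$
where $F$ is analytic and $F(0;\cdot)$ is the determinant of the vectors
$$\omega_i^2a(z_i)+\omega_i\,\pi a'(z_i)\nu(z_i)u_i .$$
Over any open set of $(\omega,z,u)$, such vectors span $W_1$, as one sees by separating the powers of $\omega$. So $F(0;\cdot)$ does not vanish identically near any point.

By the Weierstrass preparation theorem, $F$ is locally a unit times a monic polynomial in one linear coordinate of the integration variables. A small negative power of $|F|$ therefore has bounded integral, uniformly in small $\varepsilon$. Moreover, $\omega^{2\alpha-c-1}\in L^p$ for some $p>1$. Hölder's inequality gives, for a large integer $J$,
$$\int_{A^{D_1}}\tilde\Delta^{-1/J}\,d\mu^{D_1}\lesssim\varepsilon^{cD_1/2}.$$
Blocks with a component outside the tube are included in this bound. For them we use $\tilde\Delta\ge\varepsilon^{D_1}$ and take $D_1/J\le\alpha-c/2$.

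If $H\ge JD_1$, select $J$ disjoint blocks. By (b), $\tilde\Delta(\xi)$ is at least the geometric mean of its values on these blocks. Lemma 2.1(1) and Fubini's theorem give $U_H(\varepsilon)\lesssim\varepsilon^{(cH+D_0+D_1)/2}$. ∎

**Remark 3.1.** The value of $H$ at which the affine law starts cannot be bounded in terms of $D$ alone. Take a coin with success probability $1/2+\theta^N/4$, where $N$ is odd and $\theta\in[-1,1]$, and let $q$ be fair. Here $D=2$. Restricting to $|\theta_i|\le\varepsilon^{1/N}$ gives $\lambda_H\le H/(2N)$, while Theorem 3.1 with $c=0$ gives the eventual value $1/2$.

## 4 Examples

### 4.1 Mixed Binomial Model

Let the kernel be $\mathrm{Bin}(M,\theta)$ on $\Theta=[0,1]$, with true atoms $\theta_{1*},\dots,\theta_{H_0*}$ in $(0,1)$. Here a direct count, of the kind used by Rousseau and Mengersen (2011), provides a check on Main Theorem 2. For every $H\ge H_0$,
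$$\lambda_H=\begin{cases}H_0-\frac12+\frac12(H-H_0)\min(\alpha,\frac12),&2H_0\le M,\\[2pt] M/2,&2H_0>M.\end{cases}$$
In particular, the bound $(3H_0+H-2)/4$ of Kurumadani (2024b) is exact for $\alpha\ge1/2$.

*Proof.* The norm $\|\sum v_i-1\|$ is comparable to the largest error in the moments of orders $0,\dots,M$. Every realizable parameter has $H_0$ components with positive weights and distinct atoms. By Hermite interpolation, the moment map has rank $r_0=\min(2H_0,M+1)$ in their parameters. With the other components fixed, they therefore contribute a factor $O(\varepsilon^{r_0})$.

If $2H_0\le M$, each other component satisfies $w\prod_j(\theta-\theta_{j*})^2\lesssim\varepsilon$. It contributes at most $\varepsilon^{\min(\alpha,1/2)-o(1)}$. This proves both lower bounds on $\lambda_H$.

For $2H_0\le M$, the upper bound follows from Kurumadani's bound and from emptying the redundant components. For $2H_0>M$, it follows because the moment map is a submersion at an interior realizable parameter. ∎

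### 4.2 Latent Class Model with Count Items

Let each class be a product of $L$ Bernoulli distributions and $c$ distributions $\mathrm{Bin}(M,y_j)$, with $M\ge2$ and $\Theta=[0,1]^{L+c}$. Let
$$q=q_0\otimes\bigotimes_{j=1}^c\mathrm{Bin}(M,y_{j*}),$$
where $q_0$ is any strictly positive distribution on $\{0,1\}^L$ and $y_*\in(0,1)^c$.

Take $Z=\{y=y_*\}$. Condition (i) of Theorem 3.1 holds because $|y-y_*|^2$ has an unbiased estimator. For (ii), subtract from $q_0$ a small multiple of the uniform mixture over the cube. The remainder is strictly positive, so it is a positive combination of product distributions near the vertices.

We have $D_0=2^L$ and $D_1=(1+c)2^L$. Hence, for $\alpha>c/2$ and all large $H$,
$$\lambda_H=\frac{cH+(c+2)2^L-2}{4}.$$
For $c=1$, this is the binomial formula with $H_0$ replaced by $2^L$, whatever the true number of classes. For $c=0$, it equals $(2^L-1)/2$.

### 4.3 Cauchy Location–Scale Model

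Let $\tilde p(x|\theta)$ be the Cauchy density, with the pair (location, scale) in a compact rectangle $\Theta$ of the upper half-plane. Let the true atoms be interior. Assumption 1 holds.

The kernel is harmonic in $\theta$. Spreading a true atom uniformly over a disc of radius $\varepsilon^{1/k}$ therefore leaves $q$ unchanged. For $k\ge H_0$, this gives $R_k(\varepsilon)\le(2/k)\log(1/\varepsilon)+O(1)$. By Main Theorem 1, $\lambda_H=o(H)$ for every $\alpha$, and the increments tend to zero.

The increments are nevertheless positive for all large $H$. Suppose that $\xi\in E_{H-1}(\varepsilon)$ and that $y=(w,\theta)$ satisfies $N_\xi(v(y))\le1$. As in Lemma 2.3(1), we have $(\xi,y)\in E_H^C(\varepsilon)$. Finite Cauchy mixtures are identifiable from their poles. Łojasiewicz's inequality therefore gives $w\prod_j|\theta-\theta_{j*}|^2\lesssim\varepsilon^\delta$ for some $\delta>0$.

It follows that $\rho(\xi)\lesssim\varepsilon^{\delta'}$ for some $\delta'>0$, and (2.3) yields $\lambda_H>\lambda_{H-1}$. Thus $\lambda_H$ never becomes affine.

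## 5 Conclusion

We have determined the linear growth rate of the learning coefficient of a mixture model without assuming identifiability or linear independence (Main Theorem 1). Under Assumption 2, and in particular on finite sample spaces, each further component eventually adds exactly the same amount. That amount is the exponent of a convex minimization problem (Main Theorem 2). Its derivative in $\alpha$ describes the posterior weights (Main Theorem 3). Theorem 3.1 gives a class of models in which the formula at non-singular points is exact, while Section 1.3 shows that merged components can give the wrong growth rate.

Two questions remain open. We have no closed formula for the intercept under Assumption 2 alone. We also do not know whether $\lambda_H$ is eventually concave when Assumption 2 fails and $\sigma\ge1/4$.
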